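# Two-qubit measurements attain the single-copy limit of quantum metrology at typical states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Chen, Huang, Preskill and Zhou showed that at Haar-random pure states of $n$ qubits, randomized Pauli measurements reach the quantum Cramér–Rao bound for all parameters at once with a constant sample overhead. We show that this constant tends to 3 as $n\to\infty$ and that no single-qubit measurement lowers it. Bell measurements on randomly paired qubits lower it to 2, the optimum over all single-copy measurements. The same non-adaptive protocol is asymptotically optimal at Haar-random states with flat spectrum and rank up to $2^{\alpha n}$, for any fixed $\alpha<1$. At the maximally mixed state, the best measurement on disjoint blocks of at most $k$ qubits asymptotically loses a factor $\sqrt{(8-k)/3}$ against the single-copy optimum, for $2\le k\le5$. There, bounded blocks lose an exponential factor if they must be connected in a graph of bounded degree. As an application, one layer of two-qubit gates with all-to-all connectivity suffices for tomography of every state from the optimal number $O(8^n/\epsilon^2)$ of individually measured copies.

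---

*Introduction.—* When a state carries many parameters, no measurement reaches the quantum Cramér–Rao bound (CRB) for all of them. The Gill–Massar inequality [1] forces a single-copy measurement to lose a factor of at least 2 in some direction at a pure state. At a state whose rank $r$ is small compared with the dimension, the factor is about $2r$. Global Clifford measurements meet this limit up to a constant for well-conditioned states [2]. So do shallow circuits whose depth grows slowly with the number $n$ of qubits, for pure states [3] and for well-conditioned mixed states [4].

Mao *et al.* [5] showed that entangling gates are largely dispensable for pure states. Using results on state certification [6, 7], they proved that randomized Pauli measurements have overhead at most an unspecified constant at Haar-random pure states. They left the case of generic mixed states open. This suggests a sharper question:

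> *How many qubits must be measured jointly to do as well as an unrestricted single-copy measurement?*

For Haar-random pure states, as $n\to\infty$, the answer is two. Single-qubit measurements stop at overhead 3, even when they are adaptive and tailored to the state. Bell measurements on random pairs reach overhead 2.

The same measurement reaches the limit $2r$ at random flat states of rank $r\le2^{\alpha n}$ for any fixed $\alpha<1$. It stays within a constant of the limit at every larger rank. This answers the mixed-state question of Ref. [5] in terms of sample complexity, when "generic" means Haar-typical and well conditioned. At the maximally mixed state two qubits are no longer exactly enough, and the answer is five.

Bell measurements were introduced into classical shadows by Ippoliti [8], to estimate Pauli operators compatible with a given pairing. What matters here is that the pairing is uniformly random. Overhead tending to 2 at Haar-random pure states was previously known for global measurements, such as complete sets of mutually unbiased bases [9]. Some assumption on the state is unavoidable, because non-adaptive constant-depth readouts lose a superpolynomial factor for certain pure-state families [3].

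*Quantum metrology.—* Let $d=2^n$, and let $\rho$ have rank $r$ and support projector $\Pi$. Every derivative of a smooth family of states through $\rho$ lies in

$$T_\rho=\{X=X^\dagger:\ \operatorname{Tr}X=0,\ (\mathbb 1-\Pi)X(\mathbb 1-\Pi)=0\}.$$

This space has real dimension $2dr-r^2-1$. For a POVM $\mathcal M=\{M_x\}$, the classical and quantum Fisher informations in direction $X$ are

$$I(X)=\sum_{x:\operatorname{Tr}M_x\rho>0}\frac{(\operatorname{Tr}M_xX)^2}{\operatorname{Tr}M_x\rho},\qquad J(X)=\max_{L=L^\dagger}\big(2\operatorname{Tr}LX-\operatorname{Tr}\rho L^2\big).$$

The maximum is attained when $X=(L\rho+\rho L)/2$, and it equals $\operatorname{Tr}\rho L^2$. We define the *overhead* as

$$K(\mathcal M,\rho)=\sup_{0\ne X\in T_\rho}J(X)/I(X).$$

It is the least $K$ for which the Fisher matrices satisfy $I\succeq J/K$ in every family through $\rho$. This is the figure of merit of Ref. [5], and "optimal" always refers to it.

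The Gill–Massar inequality $\operatorname{Tr}(J^{-1}I)\le d-1$ gives, for every POVM,

$$K(\mathcal M,\rho)\ge\frac{2dr-r^2-1}{d-1}\ge r.\tag{1}$$

Both $I$ and $J$ are decreasing in $\rho$ and homogeneous of degree $-1$. Hence if $a\rho\preceq\rho'\preceq b\rho$, the overheads at $\rho$ and $\rho'$ differ by a factor of at most $b/a$. We therefore state results for a *random rank-$r$ state*, meaning $\rho=\Pi/r$ with $\Pi$ Haar random. "With high probability" means with probability $1-n^{-\omega(1)}$.

A *$k$-qubit measurement* is a POVM whose elements are nonnegative combinations of projectors $xx^\dagger$, where each unit vector $x$ factorizes over disjoint blocks of at most $k$ qubits. The partition may depend on $x$. This allows randomness, feed-forward and knowledge of $\rho$. For $k=1$ it is the class of separable measurements.

*Relation to Pauli weights.—* All our protocols measure in a random stabilizer basis and record which basis was used. Let $\mathcal L$ be the set of $d$ Pauli strings diagonal in that basis. The *visibility* of a string $P$ is $\lambda_P=\Pr[P\in\mathcal L]$. The function $q_0(P)=\lambda_P/d$ is a probability distribution. If $x$ is a uniformly random vector of the random basis, then

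$$d\,\mathbb E_x\,(xx^\dagger)^{\otimes2}=\sum_Pq_0(P)\,P\otimes P.\tag{2}$$

Suppose the basis is randomized by qubit permutations and single-qubit Clifford gates. Then $\lambda_P$ depends only on the weight $w=|P|$, and

$$d\lambda_P=\frac{q_0(\text{weight}=w)}{b_n(w)},\qquad b_n(w)=\binom nw\frac{3^w}{4^n}.\tag{3}$$

A global Clifford measurement has $d\lambda_P\approx1$ for all $P\neq\mathbb 1$. To imitate it, we must match the binomial law $b_n$, which has mean $3n/4$ and variance $3n/16$. A product basis has mean weight only $n/2$. A Bell pair contributes weight 2 with probability $3/4$, so Bell pairs give exactly the right mean and twice the variance.

*Protocols.—* Put $\ell=\lceil(\ln n)^2\rceil$. Choose $s\in\{\ell,\ell+1\}$ so that $n-s=2m$ is even. The protocol $\mathcal M_{\rm Bell}$ acts on each copy as follows.

1. Apply an independent, uniformly random Clifford gate to every qubit.
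2. Split the qubits uniformly at random into $s$ singles and $m$ pairs.
3. Measure the singles in the computational basis and the pairs in the Bell basis.

The singles make strings of odd weight visible. Setting $s=n$ instead gives the randomized Pauli protocol $\mathcal M_{\rm Pauli}$ of Ref. [5].

**Theorem 1 (Optimality at typical states).** *Fix $\alpha<1$, and let $\rho$ be a random rank-$r$ state with $1\le r\le2^{\alpha n}$. With high probability,*

$$K(\mathcal M_{\rm Bell},\rho)=(2+o(1))\,r=(1+o(1))\inf_{\mathcal M}K(\mathcal M,\rho),$$

*where the infimum runs over all single-copy POVMs.*

The proof is in Appendix C. It also covers the $n$-qubit marginal of a Haar-random pure state on $\mathbb C^d\otimes\mathbb C^r$. Larger ranks are handled by the following bound, proved in Appendix B.

**Lemma 2 (Visibility floor).** *For $\mathcal M_{\rm Bell}$, uniformly over Pauli strings $P$,*

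$$d\lambda_P\ge\big(2^{-1/2}-o(1)\big)e^{z^2/4},\qquad z=\frac{|P|-3n/4}{\sqrt n}.$$

**Corollary 3 (All ranks).**

*(a) For any $1\le r\le d$, a random rank-$r$ state has $K(\mathcal M_{\rm Bell},\rho)\le(2\sqrt2+o(1))r$ with high probability.*

*(b) Every full-rank state with condition number $\kappa$ has $K(\mathcal M_{\rm Bell},\rho)\le(\sqrt2+o(1))\kappa d$.*

*Lower bounds.—* The two-qubit gates in Theorem 1 cannot be removed. The next result also identifies the constant in Theorem 4 of Ref. [5], their randomized Pauli protocol.

**Theorem 4 (Single-qubit limit).** *Let $\psi$ be any pure state, and let $\mathbf b$ be the Bloch vector of its first qubit. Every single-qubit measurement has $K\ge3-|\mathbf b|^2$. For Haar-random $\psi$, with high probability this bound is $3-o(1)$ and $K(\mathcal M_{\rm Pauli},\psi)=3+o(1)$.*

The obstruction is the joint estimation of the three rotations of one qubit. It extends Ballester's factor-3 gap for a maximally entangled pair [10]. See Appendix D.

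At full rank the variance of the weight distribution matters as well as its mean. This produces a hierarchy in the block size.

**Theorem 5 (Maximally mixed state).** *Let $K_k$ be the infimum of $K(\mathcal M,\mathbb 1/d)$ over $k$-qubit measurements.*

*(a) For $k=2,3,4,5$,*

$$\lim_{n\to\infty}\frac{K_k}{d+1}=\sqrt{\frac{8-k}{3}}.$$

*Thus five is the smallest block size that asymptotically saturates Eq. (1).*

*(b) Fix $k$, and require every block to be connected in a given graph of bounded degree on the qubits. Then $K(\mathcal M,\mathbb 1/d)\ge d\,e^{\Omega(n)}$.*

The optimal measurements in (a) are built from the Bell state, the three-qubit GHZ state, the four-qubit linear cluster state and the five-qubit ring cluster state. See Appendix E.

*Tomography example.—* Learning an arbitrary state to trace-norm error $\epsilon$ by single-copy measurements takes $\Omega(8^n/\epsilon^2)$ copies [11]. With single-qubit measurements it takes $\Omega(10^n/(\sqrt n\,\epsilon^2))$ copies [12]. The optimal rate has been attained at logarithmic depth [13]. Lemma 2 attains it with one layer of two-qubit gates and no typicality assumption.

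**Corollary 6.** *For every state $\rho$, $N$ uses of $\mathcal M_{\rm Bell}$ give an estimate $\hat\rho$ with $\mathbb E\|\hat\rho-\rho\|_1^2\le(\sqrt2+o(1))\,8^n/N$.*

*Proof.* Assign to outcome $x$ the classical shadow [14] $d^{-1}\sum_P\lambda_P^{-1}(x^\dagger Px)P$. Under the Born rule, $x^\dagger Px$ has mean $\lambda_P\operatorname{Tr}P\rho$ and second moment $\lambda_P$. So the shadow is unbiased, and its expected squared Frobenius norm is $d^{-1}\sum_P\lambda_P^{-1}\le(\sqrt2+o(1))d^2$. Average $N$ shadows and use $\|\cdot\|_1^2\le d\|\cdot\|_2^2$. ∎

*Summary and outlook.—* At Haar-random pure states, the Pauli protocol of Ref. [5] is asymptotically the best single-qubit measurement, and it costs 50% more copies than the unrestricted optimum. One layer of randomly placed two-qubit gates removes this loss and extends optimality to typical flat states of rank up to $2^{\alpha n}$.

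The metrological results are local, asymptotic in $n$, and assume noiseless measurements. We have not addressed the cost of classical post-processing. When $r/d$ is a constant below 1, the best two-qubit overhead is determined here only up to a constant factor.

---

## Appendix A: Preliminaries on Gaussian matrices

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{Tr}A^\dagger B$. We write $\mathrm{negl}$ for any quantity of size $n^{-\omega(1)}$. By Markov's inequality, a nonnegative variable with negligible mean is negligible with high probability.

We use three published facts. Here $\xi,\xi'$ are independent standard Gaussian vectors.

- **Maurey–Pisier inequality** [15]. For a smooth matrix-valued $F$ with polynomially bounded derivatives, $\mathbb E\|F(\xi)-\mathbb EF\|\le\frac\pi2\mathbb E\|\sum_l\xi_l'\,\partial_lF(\xi)\|$.
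- **Gaussian series** [16, Theorem 4.1.1]. For $a\times b$ matrices $A_l$, $\mathbb E\|\sum_l\xi_lA_l\|\le\sqrt{2\ln(a+b)}\,\max\{\|\sum A_lA_l^\dagger\|,\|\sum A_l^\dagger A_l\|\}^{1/2}$.
- **Sample covariance** [17, Theorem 4.6.1, applied to real and imaginary parts]. An $a\times r$ standard complex Gaussian matrix $G$ with $a\ge r+n$ satisfies $\|G^\dagger G/a-\mathbb 1\|\le C\sqrt{(r+n)/a}$, except with probability $2e^{-2n}$.

A *flattening* of the tensor $\partial_{l_1}\cdots\partial_{l_p}F_{ij}$ is a matrix that has $i$ among its row indices, $j$ among its column indices, and each $l_t$ on one of the two sides. The next lemma is the standard iteration of the first two facts; compare Ref. [18].

**Lemma S1.** *Let $p\le3$, and let $F:\mathbb R^N\to\mathbb C^{a\times b}$ be smooth with polynomially bounded derivatives. Suppose $F(\xi)$ and its partial derivatives of order less than $p$ have mean zero. Then $\mathbb E\|F(\xi)\|$ is at most $C\ln^{p/2}(a+b+N)$ times the sum of the expected norms of the $2^p$ flattenings of the $p$th derivative.*

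*Proof.* For $p=1$, combine the first two facts. The two quantities in the maximum give the norms of the block row and the block column with blocks $\partial_lF$. For $p>1$, both block matrices satisfy the hypothesis with $p-1$, and induction applies. ∎

Let $G$ be a $d\times r$ standard complex Gaussian matrix. Let $\chi(P,Q)=\pm1$ according as $P$ and $Q$ commute or anticommute. For a real function $q$ on Pauli strings and $V\in\mathbb C^{d\times r}$, define

$$\hat q(Q)=\sum_Pq(P)\chi(P,Q),\quad A_q(V)=\sum_Pq(P)|\langle PG,V\rangle|^2,\quad B_q(V)=\sum_Pq(P)\langle PG,V\rangle^2.$$

**Lemma S2.** *Let $r\le d$ and $\varepsilon(q)=dr\|q\|_\infty+\sqrt{dr}\,\|q\|_2$. Then*

$$\mathbb E\sup_{\|V\|_2=1}\Big|A_q(V)-\sum_Pq(P)\Big|\le Cn\Big(\varepsilon(q)+\Big\|\sum_Pq(P)P\otimes P\Big\|\Big),$$

$$\mathbb E\sup_{\|V\|_2=1}|B_q(V)|\le Cn\big(\varepsilon(q)+\|\hat q\|_\infty\big).$$

*Proof.* Regard $G$ as a vector in $\mathbb C^{dr}$, on which $P$ acts as $P\otimes\mathbb 1_r$. Apply Lemma S1 with $p=2$ to

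$$\sum_Pq(P)\big[(PG)(PG)^\dagger-\mathbb 1\big]\qquad\text{and}\qquad\sum_Pq(P)(PG)(PG)^{\mathsf T}.$$

Passing to derivatives in $G$ and $\bar G$ is a unitary change of the derivative indices. Each second derivative then consists of two copies of a constant tensor. These tensors are $\sum_Pq(P)P_{ia}\bar P_{jb}$ and $\sum_Pq(P)P_{ia}P_{jb}$, respectively.

The matrices $P\otimes\mathbb 1_r$ are orthogonal with squared Frobenius norm $dr$. Hence the flattening $(ia|jb)$ has norm $dr\|q\|_\infty$. The flattenings $(iab|j)$ and $(i|jab)$ have norm $\sqrt{dr}\|q\|_2$.

The flattening $(ib|aj)$ is $\sum q(P)P\otimes P$ in the first case and $\sum q(P)P\otimes P^{\mathsf T}$ in the second. The latter represents the map $Y\mapsto\sum q(P)PYP$, whose eigenvalues are the numbers $\hat q(Q)$. ∎

## Appendix B: Visibilities

Let $D(a)$ be the relative entropy, in nats, of a coin of bias $a$ from a coin of bias $3/4$.

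Given the partition, a string $P$ can lie in $\mathcal L$ only if its support is a union of blocks. Each block in the support then matches $P$ independently with probability $1/3$.

### 1. Proof of Lemma 2

Let $w=|P|$, and let $j$ be the number of singles in the support of $P$. A fixed set of $2h$ paired qubits is a union of pairs with probability $\binom mh/\binom{2m}{2h}$. Therefore, with $h=(w-j)/2$,

$$d\lambda_P=2^s\,\mathbb E_j\left[3^{-j}\,\mathbf 1\{w-j\text{ even}\}\,\frac{b_m(h)}{b_{2m}(2h)}\right].\tag{B1}$$

For $0<h<m$, Stirling's formula gives

$$\frac{b_m(h)}{b_{2m}(2h)}=\sqrt2\,\exp\Big(mD(h/m)+O\big(\tfrac1h+\tfrac1{m-h}\big)\Big).$$

For $h\in\{0,m\}$ the ratio equals $e^{mD(h/m)}$. Pinsker's inequality and $m\le n/2$ give

$$mD(h/m)\ge\frac{(w-3n/4-j+3s/4)^2}{n}\ge\frac{z^2}2-\frac{s^2}n.$$

Suppose first that $|z|\le n^{1/6}$. Then $h/m\to3/4$, so the ratio is at least $(\sqrt2-o(1))e^{z^2/2}$. The hypergeometric law of $j$ satisfies

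$$\Pr[j]=\binom sj\frac{3^j}{4^s}\big(1+O(n^{-1/3})\big)^s=(1+o(1))\binom sj\frac{3^j}{4^s}.$$

The binomial coefficients of either parity sum to $2^{s-1}$. So Eq. (B1) is at least $(2^{-1/2}-o(1))e^{z^2/2}$.

Now suppose that $|z|>n^{1/6}$. Some value of $j$ with $w-j$ even is possible. This is immediate for $w\in\{0,n\}$, and otherwise two consecutive values of $j$ are possible. That value has probability at least $n^{-s}$. Thus $d\lambda_P\ge c(3n)^{-s}e^{z^2/2}$, which exceeds $e^{z^2/4}$ for large $n$. ∎

### 2. Proof of Corollary 3

Equation (2) and Lemma 2 give

$$I(X)=d\,\mathbb E_x\frac{(x^\dagger Xx)^2}{x^\dagger\rho x}\ge\frac{(2^{-1/2}-o(1))\|X\|_2^2}{d\,\max_xx^\dagger\rho x}.$$

For (b), let the eigenvalues of $\rho$ lie in $[\mu,\kappa\mu]$. Then $x^\dagger\rho x\le\kappa\mu$ and $J(X)\le\|X\|_2^2/\mu$.

For (a), Theorem 1 covers $r\le n^3$, so assume $r>n^3$. The protocol uses at most $e^{O(n\ln n)}$ vectors $x$. Each $x^\dagger\Pi x$ is distributed as a ratio of Gamma variables of shapes $r$ and $d$. A Gamma variable of shape above $n^3$ lies within a factor $1\pm n^{-1/2}$ of its mean, except with probability $e^{-\Omega(n^2)}$. Hence $d\max_xx^\dagger\rho x=1+o(1)$ with high probability. Finally, $J(X)\le2r\|X\|_2^2$. ∎

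### 3. Further properties

From here through Appendix C, we consider either $\mathcal M_{\rm Bell}$ with $r\le2^{\alpha n}$ or $\mathcal M_{\rm Pauli}$ with $r=1$. Put

$$\lambda_*=\max_{Q\ne\mathbb 1}\lambda_Q,\qquad\gamma=\Big\|\sum_Pq_0(P)P\otimes P\Big\|,\qquad\mathcal G=\{P:\ |P|>\ell,\ r\lambda_P\le2^{-\ell}\}.$$

**Lemma S3.**

1. *$\hat q_0(Q)=\lambda_Q\le3^{-|Q|/2}$.*
2. *$\lambda_*=o(1)$ for $\mathcal M_{\rm Bell}$, and $\lambda_*=1/3$ for $\mathcal M_{\rm Pauli}$.*
3. *$\gamma\le(2/3)^s$.*
4. *$q_0(\mathcal G)=1-\mathrm{negl}$.*

*Proof.* (1) The average of $\chi(\cdot,Q)$ over $\mathcal L$ is 1 if $Q\in\mathcal L$ and 0 otherwise. The inequality holds because the support of $Q$ meets at least $|Q|/2$ blocks.

(2) For the Pauli protocol, $\lambda_Q=3^{-|Q|}$. For the Bell protocol, part 1 handles $|Q|>\sqrt n$. Otherwise, a fixed qubit of the support must be single or paired within the support. This has probability at most $s/n+\sqrt n/(n-1)$.

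(3) Given the partition, the operator in Eq. (2) is a tensor product over blocks. Each factor is an average of projectors. The factor of a single is $(\mathbb 1+\mathrm{SWAP})/3$, which has norm $2/3$.

(4) For the Pauli protocol, the weight under $q_0$ is $\mathrm{Bin}(n,1/2)$, and the claim follows.

For the Bell protocol the weight is $\mathrm{Bin}(s,1/2)+2\,\mathrm{Bin}(m,3/4)$. For fixed $\epsilon>0$, it lies within $\epsilon n$ of $3n/4$ except with probability $e^{-\Omega(n)}$. By Eq. (3),

$$d\lambda_P\le1/b_n(w)\le(n+1)e^{nD(w/n)}.$$

For $\epsilon$ small enough in terms of $\alpha$, this makes $r\lambda_P$ exponentially small on that range of weights. ∎

## Appendix C: Protocols for Haar-random states

### 1. Results and remarks

**Theorem S4.** *In either setting of Appendix B.3, a random rank-$r$ state satisfies $K\le2r/(1-\lambda_*-o(1))$ with high probability.*

Together with Lemma S3(2) and Eq. (1), this proves Theorem 1 and the upper bound in Theorem 4.

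Let $\Pi$ project onto the range of the Gaussian matrix $G$. Set

$$U=G/\sqrt d,\qquad\tau=GG^\dagger/(dr),\qquad Y_Q=U^\dagger QV.$$

The number of strings of weight at most $\ell$ is $N_\ell\le(3n+1)^\ell=2^{o(n)}$.

For $P\ne\mathbb 1$, split $G$ along the two eigenspaces of $P$. This gives $U^\dagger PU=(G_+^\dagger G_+-G_-^\dagger G_-)/d$, where $G_\pm$ are Gaussian of size $(d/2)\times r$. By the sample-covariance bound, with high probability $U^\dagger U-\mathbb 1$ and all the $U^\dagger PU$ have norm $O(\sqrt{(r+n)/d})$.

The block row $[QU]_{|Q|\le\ell}$ therefore has Gram matrix $\mathbb 1+O(N_\ell\sqrt{(r+n)/d})$. Consequently

$$\sum_{|Q|\le\ell}\|Y_Q\|_2^2\le(1+\mathrm{negl})\|V\|_2^2\quad\text{for all }V.\tag{C1}$$

Also, $\tau$ lies between $(1\pm\mathrm{negl})\Pi/r$, so we may evaluate $I$ and $J$ at $\tau$.

Given $X\in T_\rho$, choose a Hermitian $L$ with $X=(L\tau+\tau L)/2$, and put $V=LG/(2\sqrt{dr})$. Then $X=(VG^\dagger+GV^\dagger)/\sqrt{dr}$, the matrix $Y_{\mathbb 1}$ is Hermitian, and

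$$J(X)=4\|V\|_2^2,\qquad I(X)=4d\,\mathbb E_x\frac{(v\cdot g)^2}{|g|^2}.\tag{C2}$$

Here $g=G^\dagger x$ and $v=V^\dagger x$ are viewed as vectors in $\mathbb R^{2r}$. It suffices to prove

$$I(X)/4\ge(1-\lambda_*-o(1))/(2r)\tag{C3}$$

for all such $V$ with $\|V\|_2=1$.

### 2. Two quadratic forms

Define $S(V)=d\,\mathbb E_x(v\cdot g)^2$ and $R(V)=d\,\mathbb E_x|v|^2|g|^2$.

**Lemma S5.** *With high probability, all $V$ with $\|V\|_2=1$ satisfy*

$$S(V)\ge\tfrac12+\tfrac12\sum_{|Q|\le\ell}\lambda_Q\operatorname{Re}\operatorname{Tr}(Y_Q^2)-\mathrm{negl}.\tag{C4}$$

*If $r\le n^3$, they also satisfy*

$$R(V)\le r+\sum_{|Q|\le\ell}\lambda_Q\|Y_Q\|_2^2+\mathrm{negl}.\tag{C5}$$

*Proof.* Let $q_1=q_0\mathbf 1_{\mathcal G}$. By Eq. (2),

$$S(V)=\sum_Pq_0(P)\big(\operatorname{Re}\langle PG,V\rangle\big)^2\ge\tfrac12A_{q_1}(V)+\tfrac12\operatorname{Re}B_{q_1}(V).$$

We have $dr\|q_1\|_2^2\le dr\|q_1\|_\infty\le2^{-\ell}$ and $\|q_1-q_0\|_1=\mathrm{negl}$. Lemmas S2 and S3(3) give $A_{q_1}(V)=1\pm\mathrm{negl}$.

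To treat $B_{q_1}$, we remove the large Fourier coefficients. Let

$$q_2(P)=d^{-2}\sum_{|Q|\le\ell}\lambda_Q\chi(P,Q).$$

Then $\hat q_2(Q)=\lambda_Q\mathbf 1\{|Q|\le\ell\}$, so $\|\hat q_1-\hat q_2\|_\infty=\mathrm{negl}$ by Lemma S3(1). Both $dr\|q_2\|_\infty$ and $dr\|q_2\|_2^2$ are at most $rN_\ell/d=\mathrm{negl}$. Lemma S2, applied to $q_1-q_2$, gives $|B_{q_1}(V)-B_{q_2}(V)|\le\mathrm{negl}$.

With $W=VG^\dagger$, completeness of the Pauli strings gives

$$\sum_P\chi(P,Q)(\operatorname{Tr}PW)^2=d\operatorname{Tr}(WQWQ)=d^2\operatorname{Tr}(Y_Q^2).$$

Hence $B_{q_2}(V)=\sum_{|Q|\le\ell}\lambda_Q\operatorname{Tr}(Y_Q^2)$, which proves Eq. (C4).

The left side of Eq. (2) is unchanged when multiplied by the swap of its two factors. It follows that

$$R(V)=\sum_Qq_0(Q)\|G^\dagger QV\|_2^2.$$

The terms with $|Q|\le\ell$ give the sum in Eq. (C5). The remaining terms equal $\sum_{a,b}A_{q_3}(VE_{ab})$, where $q_3=q_0\mathbf 1\{|P|>\ell\}$ and the $E_{ab}$ are the $r\times r$ matrix units.

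For $r\le n^3$ we have $dr\|q_3\|_2^2\le dr\|q_3\|_\infty\le n^33^{-\ell/2}$ and $\|q_3-q_0\|_1\le N_\ell/d$. Lemma S2 then gives $A_{q_3}(V')\le(1+\mathrm{negl})\|V'\|_2^2$ for all $V'$. Since $\sum_{a,b}\|VE_{ab}\|_2^2=r$, Eq. (C5) follows. ∎

### 3. Performance guarantee for $r>n^3$

For each $x$, the variable $|g|^2$ is Gamma of shape $r$. The union bound used in Appendix B.2 gives $\max_x|g|^2\le(1+o(1))r$ with high probability. So $I(X)/4\ge(1-o(1))S(V)/r$.

In Eq. (C4), the term $Q=\mathbb 1$ is nonnegative because $Y_{\mathbb 1}$ is Hermitian. The other terms satisfy $\operatorname{Re}\operatorname{Tr}(Y_Q^2)\ge-\|Y_Q\|_2^2$. Equation (C1) now yields Eq. (C3).

### 4. Performance guarantee for $r\le n^3$

Here the denominator in Eq. (C2) fluctuates. We split off the part of the integrand that is at most quadratic in $G$ and show that the rest averages out. A related splitting is used in Ref. [9].

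**Quadratic part.** Put $t=|g|^2$, $\delta=(2/3)^{s/6}$ and $\varphi(g)=gg^{\mathsf T}/(t+\delta)$. Then $I(X)/4\ge d\,\mathbb E_x\,v^{\mathsf T}\varphi(g)v$.

For fixed $x$, the vector $g$ is standard complex Gaussian. The entries of $gg^{\mathsf T}-\frac t{2r}\mathbb 1$ are harmonic quadratics, and the radius and direction of $g$ are independent. So the $L^2$ projection of $\varphi$ onto polynomials of degree at most two is

$$\varphi_2(g)=\frac{a+bt}{2r}\mathbb 1+c\Big(gg^{\mathsf T}-\frac t{2r}\mathbb 1\Big),\qquad0\le c=\frac{\mathbb E[t^2/(t+\delta)]}{\mathbb Et^2}\le\frac1{r+1}.$$

Here $a+bt$ is the projection of $1-u$ onto the span of $1$ and $t$, where $u=\delta/(t+\delta)$.

The density of $t$ is at most 1, so $\mathbb Eu\le(\mathbb Eu^2)^{1/2}\le\sqrt\delta$. Since $\mathbb Et=\operatorname{Var}t=r$ and $u$ is positive and decreasing,

$$0\le b=-\operatorname{Cov}(u,t)/r\le\sqrt\delta,\qquad a\ge1-(r+1)\sqrt\delta=1-\mathrm{negl}.$$

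Dropping the nonnegative term containing $b$, we obtain

$$d\,\mathbb E_x\,v^{\mathsf T}\varphi_2(g)v\ge\frac a{2r}+c\Big(S(V)-\frac{R(V)}{2r}\Big).$$

By Lemma S5,

$$S(V)-\frac{R(V)}{2r}\ge\frac12\sum_{|Q|\le\ell}\lambda_Q\Big(\operatorname{Re}\operatorname{Tr}(Y_Q^2)-\frac{\|Y_Q\|_2^2}r\Big)-\mathrm{negl}\ge-\frac{r+1}{2r}\lambda_*-\mathrm{negl}.$$

The last step uses Eq. (C1) and the fact that the term $Q=\mathbb 1$ is again nonnegative. The quadratic part is therefore at least $(1-\lambda_*-\mathrm{negl})/(2r)$.

**Remainder.** Let $\eta=\varphi-\varphi_2$. Let $F(G)$ be the real symmetric matrix of the quadratic form $V\mapsto d\,\mathbb E_x\,v^{\mathsf T}\eta(g)v$ on $\mathbb R^{2dr}$. It remains to show that $\mathbb E\|F\|=\mathrm{negl}$.

The entries of $\eta$ are orthogonal to polynomials of degree at most two. By Gaussian integration by parts, $F$ and its first two derivatives have mean zero. The third partial derivatives of $\eta$ equal those of $\varphi$, and rescaling $g$ bounds each by $C\delta^{-3/2}$.

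Let $w_{x,a}\in\mathbb R^{2dr}$ represent the functional that sends $V$ to the $a$th real coordinate of $V^\dagger x$. Up to a constant factor, the third derivative of $F$ is

$$\sum_{a_1,\dots,a_5=1}^{2r}d\,\mathbb E_x\big[\partial_{a_3}\partial_{a_4}\partial_{a_5}\eta_{a_1a_2}(g)\;w_{x,a_1}\otimes\cdots\otimes w_{x,a_5}\big].$$

The map $x\mapsto w_{x,a}$ is a real-linear isometry. Hence $w_{x,a}=C_ax+\bar C_a\bar x$ for fixed matrices with $\|C_a\|\le1$. The norm of each flattening is thus at most a sum of $(4r)^5$ terms of the form

$$\big\|d\,\mathbb E_x[f(x)\,y_x{y'_x}^{\mathsf T}]\big\|\le Cd\,\delta^{-3/2}\,\|\mathbb E_xy_xy_x^\dagger\|^{1/2}\,\|\mathbb E_xy'_x{y'_x}^\dagger\|^{1/2},$$

where the inequality is Cauchy–Schwarz. Here $|f|\le C\delta^{-3/2}$, and $y_x,y'_x$ are nonempty tensor products of $x$ and $\bar x$, with five factors in total.

Replacing a factor $xx^\dagger$ or $\bar x\bar x^\dagger$ by $\mathbb 1$ can only increase the two expectations on the right. Both therefore have norm at most $\|\mathbb E_xxx^\dagger\|=1/d$. One of $y_x,y'_x$ has at least three factors, and hence two of the same kind. For that one, Eq. (2) improves the bound to $\gamma/d$.

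Lemma S1 with $p=3$ now gives

$$\mathbb E\|F\|\le Cn^{3/2}r^5\delta^{-3/2}\gamma^{1/2}\le Cn^{17}(2/3)^{s/4}=\mathrm{negl}.$$

This proves Eq. (C3) and completes the proof of Theorem S4. ∎

## Appendix D: The single-qubit limit

Refining a POVM cannot decrease $I$. We may therefore take its elements to be $c_xxx^\dagger$, with $x=x_1\otimes x_{\rm rest}$ and $\sum_xc_xxx^\dagger=\mathbb 1$.

Put $x'=x_1^\perp\otimes x_{\rm rest}$. The linear map $A\mapsto\mathbb 1\otimes\operatorname{Tr}_1A-A$ sends $xx^\dagger$ to $x'x'^\dagger$ and fixes $\mathbb 1$. Hence $\sum_xc_xx'x'^\dagger=\mathbb 1$.

Consider the three directions $X_a=-i[\sigma_1^a,\psi\psi^\dagger]$, where $\sigma_1^a$ are the Pauli operators of the first qubit. They satisfy $\sum_aJ(X_a)=4(3-|\mathbf b|^2)$.

The sum $\sum_a(x^\dagger X_ax)^2$ does not depend on the choice of Pauli axes. Aligning one axis with $x_1$ gives

$$\sum_a(x^\dagger X_ax)^2=4\sum_a\big[\operatorname{Im}(x^\dagger\sigma_1^a\psi\;\psi^\dagger x)\big]^2=4|x'^\dagger\psi|^2\,|x^\dagger\psi|^2.$$

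Thus $\sum_aI(X_a)\le4\sum_xc_x|x'^\dagger\psi|^2=4$, and so $K\ge3-|\mathbf b|^2$.

For Haar-random $\psi$, $\mathbb E|\mathbf b|^2=3/(d+1)$. Together with Theorem S4, this proves Theorem 4. ∎

## Appendix E: The maximally mixed state

### 1. Lower bounds

Refine the POVM to elements $c_xxx^\dagger$, where $\sum_xc_x=d$ and each $x$ factorizes over blocks. The distribution $\mu_x(P)=(x^\dagger Px)^2/d$ is a product over those blocks.

For $P\ne\mathbb 1$ we have $J(P)=d^2$ and $I(P)=d^2\sum_xc_x\mu_x(P)$. Sum the inequality $I(P)\ge J(P)/K$ over a set $\mathcal W$ of non-identity strings. With $\nu$ the uniform distribution on strings, this gives

$$K/d\ge\nu(\mathcal W)\big/\sup_x\mu_x(\mathcal W).\tag{E1}$$

Let $\pi_A$ be the purity of the marginal of $x$ on a set $A$ of qubits. Since $x$ is pure,

$$\mu_x(P\text{ is trivial on }A)=2^{-|A|}\pi_{A^c}=2^{-|A|}\pi_A.\tag{E2}$$

**Part (a).** For $k=5$ the lower bound is Eq. (1). For $2\le k\le4$, take $\mathcal W=\{P:\,\big||P|-3n/4\big|\le n^{1/4}\}$. The Berry–Esseen theorem gives

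$$\nu(\mathcal W)=(1+o(1))\frac{2n^{1/4}}{\sqrt{2\pi\cdot3n/16}}.$$

Fix $x$, and put $\Delta=\sum_i(\pi_i/2-1/4)$. Every term of this sum is nonnegative. By Eq. (E2), the mean weight under $\mu_x$ is $3n/4-\Delta$. If $\Delta>n^{2/3}$, Hoeffding's inequality gives $\mu_x(\mathcal W)\le e^{-\Omega(n^{1/3})}$.

Suppose instead that $\Delta\le n^{2/3}$. There are at most $4\Delta$ blocks of size one. Equation (E2) gives

$$\operatorname{Var}|P|=\frac{3n}{16}+\frac12\sum_{\substack{i<j\\\text{same block}}}\Big(\pi_{ij}-\frac14\Big)+O(n^{2/3}).$$

We bound the purities according to the size of the block.

- For size two, $\pi_{ij}=1$.
- For size three, $\pi_{ij}$ equals the purity of the third qubit, so $\pi_{ij}\ge1/2$.
- For size four, $\sum_{i<j}\pi_{ij}\ge2$. Indeed, positivity of $\bigotimes_i(\mathbb 1-\mathrm{SWAP}_i)$ on two copies of the block gives $2-2\sum_i\pi_i+\sum_{i<j}\pi_{ij}\ge0$, and $\pi_i\ge1/2$. This is a case of Rains's shadow inequality [19]; see also Ref. [20].

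A block of size $h\in\{2,3,4\}$ thus adds at least $h(5-h)/16$ to the variance. Hence $\operatorname{Var}|P|\ge(8-k)n/16-O(n^{2/3})$. The Berry–Esseen theorem for bounded independent summands gives, uniformly in $x$,

$$\mu_x(\mathcal W)\le(1+o(1))\frac{2n^{1/4}}{\sqrt{2\pi(8-k)n/16}}.$$

Equation (E1) now yields $K/d\ge\sqrt{(8-k)/3}-o(1)$.

**Part (b).** Choose $\Omega(n)$ vertices at pairwise distance greater than $3k$. Let $A_1,A_2,\dots$ be the balls of radius $k$ around them. These balls have bounded size, and no block meets two of them. Each ball contains a whole block, so $\pi_{A_j}\ge2\cdot2^{-|A_j|}$.

Let $Z(P)$ count the balls on which $P$ is trivial. Under $\nu$, its mean is $\zeta=\sum_j4^{-|A_j|}=\Omega(n)$. Under $\mu_x$, it is a sum of independent indicators with mean at least $2\zeta$, by Eq. (E2).

Take $\mathcal W=\{Z<3\zeta/2\}$, which excludes the identity. Markov's inequality gives $\nu(\mathcal W)\ge1/3$, and Hoeffding's inequality gives $\mu_x(\mathcal W)\le e^{-\Omega(n)}$. Now apply Eq. (E1).

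### 2. Matching protocols

For a random stabilizer basis, Eq. (2) gives $K(\mathcal M,\mathbb 1/d)\le1/\min_P\lambda_P$. Lemma 2 therefore settles $k=2$.

For $k=3,4,5$, apply random single-qubit Clifford gates and split the qubits at random into blocks of size $k$. Measure any leftover qubits singly. Measure each block in the stabilizer basis of the state listed below.

| $k$ | State | Weight enumerator | Mean | Variance |
|---|---|---|---|---|
| 3 | GHZ | $1+3y^2+4y^3$ | $9/4$ | $15/16$ |
| 4 | linear cluster | $1+2y^2+8y^3+5y^4$ | $3$ | $1$ |
| 5 | ring cluster | $1+10y^3+15y^4+6y^5$ | $15/4$ | $15/16$ |

In each case the block weight has lattice span one. Per qubit, its mean is $3/4$ and its variance is $(8-k)/16\ge3/16$. For any fixed $z_0$, the local central limit theorem and Eq. (3) give

$$d\lambda_P\ge\sqrt{3/(8-k)}-o(1)\qquad\text{whenever }|z|\le z_0.$$

Given $\epsilon>0$, choose $z_0$ with $\epsilon e^{z_0^2/4}\ge2$. Run the block protocol with probability $1-\epsilon$ and $\mathcal M_{\rm Bell}$ with probability $\epsilon$. By Lemma 2, the Bell part alone gives $d\lambda_P\ge1$ for $|z|>z_0$ and large $n$. The mixture therefore satisfies

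$$\min_Pd\lambda_P\ge(1-\epsilon)\sqrt{3/(8-k)}-o(1).$$

Letting $n\to\infty$ and then $\epsilon\to0$ completes the proof of Theorem 5. ∎
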